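# The Worst-Case Complexity of the Analytic Center Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic center algorithm keeps every constraint that it has violated and chooses the point that maximizes the product of the slacks. It is both a rule for training linear threshold functions and a standard cutting plane method. We determine its worst case up to a constant factor in the exponent. Suppose the cutting plane method starts from a cube in $\mathbf R^n$, $n\ge2$, and is given an arbitrary separation oracle for a set containing a ball of radius $\epsilon\le1/2$. We prove that the logarithm of the worst-case number of cuts is
$$\Theta\Big(\log n+\min\big\{\log(1/\epsilon),\sqrt{n\log(1/\epsilon)}\big\}\Big).$$
So the method is not polynomial in $\log(1/\epsilon)$, even in the plane, and it can need $2^{\Omega(n)}$ cuts when $\epsilon=2^{-n}$. In each fixed dimension, however, it needs only $\epsilon^{-o(1)}$ cuts, whereas the classical bound is about $\epsilon^{-2}$. The lower bound extends to approximate centers. For online learning of separable data in dimension $n\ge3$, with radius-to-margin ratio at most $B\ge2$, the logarithm of the worst-case number of mistakes is $\Theta(\min\{\log B,\sqrt{n\log B}\})$. We also show that discounting old cuts at a suitable geometric rate makes the number of cuts polynomial.

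**Keywords:** Online Learning, Mistake Bounds, Analytic Centers, Cutting Plane Methods, Large Margin Classifiers.

## 1. Introduction

Each example seen by a linear classifier is a linear constraint on its weight vector. Li and Long [10] studied two ways of using these constraints. Their ideal algorithm keeps all of them and maximizes the margin. Their relaxed algorithm, ROMMA, replaces the old constraints with a single halfspace. Suppose the patterns have length at most $R$ and some $\vec u$ satisfies $y_t(\vec u\cdot\vec x_t)\ge1$ for all $t$. Then both algorithms make at most $B^2$ mistakes, where $B=R\|\vec u\|$.

This leaves open how much can be gained by keeping the constraints. In $n$ dimensions, cutting plane methods achieve $O(n\log(nB))$ mistakes [11, 17]. The maximum margin rule does not, since it can make $B/2$ mistakes in three dimensions (Proposition 12). A natural remedy is to maximize the geometric mean of the margins instead of their minimum. The resulting hypothesis is the *analytic center* of the constraints. It can be computed with kernel functions, and it has been used as a batch classifier [16].

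In optimization, the same rule is called the analytic center cutting plane method [15, 6, 18]. The method queries the analytic center of a polytope, receives a halfspace that separates the query from an unknown convex set, adds the halfspace to the polytope, and repeats. It is widely reported to work well in practice [8].

Its guarantees have been much weaker. If the unknown set contains a ball of radius $\epsilon$, Goffin, Luo and Ye [7] bounded the number of cuts by $n^2/\epsilon^2$, up to logarithmic factors. Nesterov [13] proved bounds of a similar type. Atkinson and Vaidya [1] obtained a bound polynomial in $n$ and $\log(1/\epsilon)$, but for a modified method that discards constraints. To our knowledge, it has remained open whether the unmodified method is polynomial; see [8, 12] for surveys.

In this paper we show that it is not, and we find its worst case up to a constant factor in the exponent.

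- In each fixed dimension $n\ge2$, the worst-case number of cuts is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.
- In dimension about $\log(1/\epsilon)$, it is a fixed power of $1/\epsilon$.
- The mistakes of the classifier obey the same bounds for $n\ge3$, with $B$ in place of $1/\epsilon$.

For this rule, then, relaxing old constraints does more than save time. It can reduce the number of steps exponentially.

Our lower bounds concern the feasibility model of [7] and the mistake-bound model. In both, an adversary may return any valid constraint that the current point fails to satisfy strictly. We make no lower bound claim about oracles that must return subgradients of a Lipschitz convex function.

Section 2 describes the algorithms and proves the upper bounds. Section 3 proves the lower bound for the cutting plane method, and Section 4 transfers it to classifiers with threshold 0. Section 5 treats discounting. Earlier work is discussed in Section 6, and Section 7 concludes.

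## 2. A mistake-bound analysis

### 2.1. The online algorithms

We use the conventions of [10]. On trial $t$ the learner receives $\vec x_t\in\mathbf R^n$, predicts $\operatorname{sign}(\vec w_t\cdot\vec x_t)$, and is told $y_t\in\{-1,1\}$. The trial is a mistake if $y_t(\vec w_t\cdot\vec x_t)\le0$.

**The online analytic center algorithm.** Let $\mathcal M_t$ be the set of trials before $t$ on which a mistake was made. The algorithm chooses $\vec w_t$ to maximize
$$\sum_{i\in\mathcal M_t}\ln\big(y_i(\vec w\cdot\vec x_i)\big)-\tfrac12\|\vec w\|^2. \tag{1}$$
On separable data the maximizer exists, is unique, and satisfies
$$\vec w_t=\sum_{i\in\mathcal M_t}\frac{y_i\vec x_i}{y_i(\vec w_t\cdot\vec x_i)}. \tag{2}$$
Multiplying a pattern by a positive number does not change $\vec w_t$.

**The analytic center cutting plane method.** The method starts from one of two bodies $P_0$:

- the cube $(-1,1)^n$, with $\Phi_0(\vec w)=\sum_j\ln(1-w_j^2)$; or
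- the open unit ball, with $\Phi_0(\vec w)=\ln(1-\|\vec w\|^2)$.

At step $t$ it queries the maximizer $\vec w_t$ of $\Phi_{t-1}$. It receives a *cut*, which is a nonconstant affine function $s_t$ with $s_t(\vec w_t)\le0$. The cut is *central* if $s_t(\vec w_t)=0$. The method then sets
$$P_t=\{\vec w\in P_{t-1}:s_t(\vec w)>0\},\qquad \Phi_t=\Phi_{t-1}+\omega_t\ln s_t .$$

The standard method has $\omega_t=1$ for all $t$. We also allow other *weights* $\omega_t\ge1$. The scale of $s_t$ does not affect the queries.

We say that a run of $T$ cuts *leaves room* $\epsilon$ if $P_T$ contains an open ball of radius $\epsilon$. This holds whenever the cuts come from a separation oracle for a subset of $P_0$ that contains such a ball.

### 2.2. Upper bounds on the numbers of cuts and mistakes

Fix a run of $T$ cuts that leaves room $\epsilon\le1/2$, from either starting body. Scale each $s_t$ so that its gradient $\vec g_t$ has length 1. Define
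$$L=\ln\frac{en}{\epsilon},\qquad \phi_t=\max\Phi_t,\qquad d_t=\sup_{P_t}s_t,\qquad f_t=\ln\frac{\operatorname{vol}P_0}{\operatorname{vol}P_t}.$$
Then $\phi_0=0$ and $\epsilon\le d_t\le2\sqrt n$. A ball of radius $\epsilon$ contains a cube of side $2\epsilon/\sqrt n$, so
$$0\le f_1\le\dots\le f_T\le nL. \tag{3}$$

Our measure of progress is $f_t$. We will show that, for large $t$, it exceeds its own running average by about $\frac12\ln t$. To this end, put
$$\vec z_t=\frac{\vec g_t}{d_t},\qquad G_t=I+\sum_{i\le t}\omega_i\vec z_i\vec z_i^{\,T},\qquad \sigma_t=\min\{1,\ \omega_t\vec z_t^{\,T}G_{t-1}^{-1}\vec z_t\},\qquad \xi_t=\tfrac12\ln\frac1{\sigma_t}.$$

The first two lemmas follow the pattern of [7, 13], except that each cut is normalized by its own depth $d_t$.

**LEMMA 1.** *For each $t\le T$, $\ \phi_t\le\phi_{t-1}+\omega_t(\ln d_t-\xi_t)$.*

**Proof:** For $i<t$ we have $s_i\le d_i$ on $P_{t-1}$. Also $-\nabla^2\Phi_0\succeq I$. Hence $-\nabla^2\Phi_{t-1}\succeq G_{t-1}$ throughout $P_{t-1}$.

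Choose $\vec w\in P_t$, and let $\rho^2=(\vec w-\vec w_t)^TG_{t-1}(\vec w-\vec w_t)$. Since $\vec w_t$ maximizes $\Phi_{t-1}$,
$$\Phi_{t-1}(\vec w)\le\phi_{t-1}-\rho^2/2 .$$
Since $s_t(\vec w_t)\le0$,
$$s_t(\vec w)\le\vec g_t\cdot(\vec w-\vec w_t)\le\rho\, d_t\,(\vec z_t^{\,T}G_{t-1}^{-1}\vec z_t)^{1/2}.$$
Now $\omega_t\ln\rho-\rho^2/2\le\frac{\omega_t}2\ln\omega_t$ for every $\rho>0$. Therefore
$$\Phi_t(\vec w)\le\phi_{t-1}+\omega_t\ln d_t+\tfrac{\omega_t}2\ln\big(\omega_t\vec z_t^{\,T}G_{t-1}^{-1}\vec z_t\big).$$
The same inequality holds without the last term, because $s_t\le d_t$ on $P_t$. The smaller of the two bounds is the one claimed. □

**LEMMA 2.** *Let $D=2n\ln(1+\epsilon^{-2}\sum_{i\le T}\omega_i)$. If $\alpha_1,\dots,\alpha_T\in[0,1]$ have sum $C>0$, then*
$$\sum_i\alpha_i\xi_i\ge\frac C2\ln\frac CD .$$

**Proof:** We have $\det G_t/\det G_{t-1}\ge1+\sigma_t\ge e^{\sigma_t/2}$. Since $\|\vec z_t\|\le1/\epsilon$, it follows that $\sum_t\sigma_t\le2\ln\det G_T\le D$. By Jensen's inequality,
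$$\sum_i\frac{\alpha_i}C\ln\sigma_i\le\ln\sum_i\frac{\alpha_i\sigma_i}C\le\ln\frac DC .\qquad□$$

Next we bound $\phi_t$ from below in terms of volumes.

**LEMMA 3.** *Let $P\subset\mathbf R^n$ be bounded, open and convex. Let $h$ be positive and concave on $P$, with finite supremum $H$. If $\vec w$ is uniformly distributed on a nonempty open set $P'\subseteq P$, then*
$$\mathbf E\ln h(\vec w)\ge\ln H-\ln\frac{\operatorname{vol}P}{\operatorname{vol}P'}-\ln(en).$$

**Proof:** Choose $\vec p\in P$ and $0<\theta<1$. On the subset $\theta\vec p+(1-\theta)P$ of $P$, concavity gives $h>\theta h(\vec p)$. This subset has volume $(1-\theta)^n\operatorname{vol}P\ge(1-n\theta)\operatorname{vol}P$. Letting $h(\vec p)$ tend to $H$, we get $\operatorname{vol}\{h<\theta H\}\le n\theta\operatorname{vol}P$.

Put $A=n\operatorname{vol}P/\operatorname{vol}P'\ge1$. For $y>0$,
$$\Pr[\ln(H/h(\vec w))>y]\le\min\{1,Ae^{-y}\}.$$
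Integrating over $y$ gives $\mathbf E\ln(H/h(\vec w))\le\ln A+1$. □

**LEMMA 4.** *For each $t\le T$,*
$$\sum_{i\le t}\omega_i(f_t-f_i)\ge\sum_{i\le t}\omega_i\big(\xi_i-\ln(en)\big)-nL.$$

**Proof:** Let $\vec w$ be uniform on $P_t$. Lemma 3, with $P=P_i$ and $P'=P_t$, gives
$$\mathbf E\ln s_i(\vec w)\ge\ln d_i-(f_t-f_i)-\ln(en).$$
The function $\Phi_0$ is a sum of at most $n$ logarithms of concave functions. Each of these functions is at least $\epsilon$ at the center of a ball of radius $\epsilon$ in $P_T$. So Lemma 3, with $P=P'=P_t$, gives $\mathbf E\,\Phi_0(\vec w)\ge-nL$.

On the other hand, Lemma 1 gives
$$\mathbf E\,\Phi_t(\vec w)\le\phi_t\le\sum_{i\le t}\omega_i(\ln d_i-\xi_i).$$
When these bounds are combined, the terms $\ln d_i$ cancel and the lemma follows. □

We can now bound the number of cuts. The first bound below is essentially that of [7], and the second is new.

**THEOREM 5.** *Suppose a run of the standard method, started from the cube or the ball in $\mathbf R^n$, has $T$ cuts and leaves room $\epsilon\le1/2$. Then, with $L=\ln(en/\epsilon)$,*
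$$T=O\Big(\min\big\{n^2L/\epsilon^2,\ \ n^3L\,e^{2\sqrt{nL}}\big\}\Big).$$

**Proof:** We may assume that $T\ge nL$. At the center of the ball in $P_T$, the value of $\Phi_T$ is at least $(T+n)\ln\epsilon\ge T(\ln\epsilon-1)$. By Lemmas 1 and 2, this value is at most $T\ln(2\sqrt n)-\frac T2\ln(T/D)$. Thus
$$T\le 4e^2nD/\epsilon^2=8e^2n^2\epsilon^{-2}\ln(1+T/\epsilon^2).$$
Since $\ln(1+y)\le\sqrt y$, this implies $T/\epsilon^2\le(8e^2n^2\epsilon^{-4})^2$. Hence $D=O(nL)$, and the first bound follows.

For the second bound, let $t_0=\lceil\max\{e^4n^2D,\,nL\}\rceil=O(n^3L)$, and assume that $T>t_0$. Let $S_t=\frac1t\sum_{i\le t}f_i$. For $t_0<t\le T$, Lemmas 4 and 2 give
$$f_t-S_t\ \ge\ \tfrac12\ln(t/D)-\ln(en)-1\ \ge\ \tfrac12\ln(t/t_0).$$
Therefore
$$S_t-S_{t-1}=\frac{f_t-S_t}{t-1}\ge\int_{t-1}^t\frac{\ln(y/t_0)}{2y}\,dy .$$
Summing over $t$ and using (3), we get $nL\ge S_T\ge\frac14\ln^2(T/t_0)$. So $T\le t_0e^{2\sqrt{nL}}$. □

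**COROLLARY 6.** *Let $(\vec x_t,y_t)$ be a sequence of examples in $\mathbf R^n\times\{-1,1\}$. Suppose that $\|\vec x_t\|\le R$ and $y_t(\vec u\cdot\vec x_t)\ge1$ for all $t$. Put $B=R\|\vec u\|$ and $L=\ln(2enB)$. Then the number $M$ of mistakes of the online analytic center algorithm satisfies*
$$M\le B^2\qquad\text{and}\qquad M=O\big(n^3L\,e^{2\sqrt{nL}}\big).$$

**Proof:** Replace each $y_t\vec x_t$ by the unit vector $\vec g_t$ in the same direction, and let $\vec e=\vec u/\|\vec u\|$. Then $\vec g_t\cdot\vec e\ge1/B$.

The objective (1) is 1-strongly concave, and on a mistake $\vec g_t\cdot\vec w\le\|\vec w-\vec w_t\|$. So each mistake changes the maximum of (1) by at most $\max_\rho(\ln\rho-\rho^2/2)=-\frac12$. Evaluating the final objective at $\sqrt M\,\vec e$ gives
$$M\ln(\sqrt M/B)-M/2\le-M/2 .$$
Hence $M\le B^2$.

The objective (1) is a function of the direction of $\vec w$ plus a function of its length. Replacing $-\frac12\|\vec w\|^2$ by $\ln(1-\|\vec w\|^2)$ therefore leaves the direction of the maximizer unchanged. So the mistakes form a run of the standard method in the ball, with cuts $\vec w\mapsto\vec g_t\cdot\vec w$. The open ball of radius $1/(2B)$ about $\vec e/2$ survives this run, and Theorem 5 applies. □

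The bound $B^2$ is the same as the bound for ROMMA. Its proof is a version of the analysis of Nesterov and Vial [14].

## 3. A matching lower bound

The idea is as follows. Suppose that $k$ constraints nearly coincide with one face of a box. Together they repel the center, so cuts that push the center toward this face make little progress. About $k/\log k$ cuts are needed to halve the distance.

The adversary chooses these cuts to form a fan, whose boundaries all meet in a common set of codimension two. It then confines the algorithm to a very thin slab next to the face. Inside the slab, the cuts of the fan nearly coincide with a different face. Thus a pile of $k$ constraints produces a pile of $2k$, while the box shrinks by only a polynomial factor.

### 3.1. Balanced points

The proof uses only a weak property of centers. Consider affine constraints $s_i$ with weights $\omega_i\ge1$, and a point $\vec v$ at which all of them are positive. For each coordinate $j$, let
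$$F_j^+=\sum_{i:\,\partial_js_i>0}\frac{\omega_i\,\partial_js_i}{s_i(\vec v)},\qquad F_j^-=\sum_{i:\,\partial_js_i<0}\frac{\omega_i\,|\partial_js_i|}{s_i(\vec v)} .$$
For $\kappa\ge1$, call $\vec v$ *$\kappa$-balanced* if $F_j^+\le\kappa F_j^-$ for every $j$. This property is unaffected by an increasing affine change of any coordinate.

For the method started from the cube, the constraints are the cuts together with the $2n$ facets $1\pm v_j$. Each facet has weight 1.

**LEMMA 7.** *Consider the method started from the cube. Suppose $\vec v\in P_t$ has Newton decrement at most $\delta<1$, that is,*
$$|\nabla\Phi_t(\vec v)\cdot\vec h|\le\delta\,\big(-\vec h^{\,T}\nabla^2\Phi_t(\vec v)\,\vec h\big)^{1/2}\quad\text{for all }\vec h .$$
*Then $\vec v$ is $\frac{1+\delta}{1-\delta}$-balanced. In particular, the exact center is 1-balanced.*

**Proof:** Let $\vec h$ be the $j$th unit vector. The left side is $|F_j^+-F_j^-|$. Since all weights are at least 1,
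$$\sum_i\omega_i\big(\partial_js_i/s_i(\vec v)\big)^2\le(F_j^++F_j^-)^2 .$$
Hence $F_j^+-F_j^-\le\delta(F_j^++F_j^-)$. □

### 3.2. The adversary

Fix $n\ge2$, $\kappa\ge1$ and a real number $T\ge2$. Put
$$Z=16\kappa T,\qquad \lambda=\tfrac12Z^{-(4\kappa+1)},\qquad \eta=\lambda/Z,\qquad J=\lceil\log_2T\rceil .$$

**The boxes.** We define closed boxes $I_1\supset\dots\supset I_{J+1}$, starting from $I_1=[-1,0]^n$. Given $I_j$, consider coordinates number $j$ and $j+1$, taken modulo $n$. Let $a$ and $b$ denote these two coordinates, after increasing affine maps that make each range over $[0,1]$ on $I_j$. Set
$$I_{j+1}=\{\vec v\in I_j:\ a\le\lambda\eta/2,\ \ b\ge\eta/2\}.$$

Each coordinate plays each of the two roles at most $\lceil J/n\rceil$ times. Since $(\lambda\eta/2)(1-\eta/2)\ge Z^{-(8\kappa+3)}/16\ge Z^{-12\kappa}$,
$$\text{every side of }I_{J+1}\text{ has length at least }Z^{-12\kappa\lceil J/n\rceil}. \tag{4}$$

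**The strategy.** The initial constraints are $1+v_1$ and possibly other facets of the cube, all with weight 1. The adversary plays in rounds $j=1,2,\dots$. In round $j$ it answers each query as follows.

- If the query is not in the interior of $I_j$, the adversary returns any cut that is nonnegative on $I_j$. We call this a *guard cut*.
- If the query is in the interior of $I_j$, let $c$ be the value of $a/b$ there. The adversary returns the central cut $cb-a$. We call this a *fan cut* of *slope* $c$.

Round $j$ ends when its fan cuts have total weight at least $2^j$. The adversary stops as soon as all of its cuts together have weight at least $T$. Since $2^J\ge T$, it stops no later than the end of round $J$.

**LEMMA 8.** *Suppose that every query in the interior of the current box is $\kappa$-balanced. Then every cut returned by the adversary is nonnegative on $I_{J+1}$.*

**Proof:** We show by induction that two conditions hold at the start of round $j$, where $k=2^{j-1}$.

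(A) All existing constraints are nonnegative on $I_j$.

(B) Some of these constraints, with total weight at least $k$, satisfy $(\partial s/\partial a)/s\ge1/(a+\eta)$ throughout the interior of $I_j$.

Both conditions hold for $j=1$, where the constraint $1+v_1$ equals $a$.

Assume that they hold for round $j$. Number the fan cuts of this round $1,2,\dots$, and write $c_i$ and $\omega_i$ for their slopes and weights. Each query that receives a fan cut strictly satisfies the earlier cuts, so $c_1>c_2>\cdots$. Put
$$\Omega_r=\sum_{i<r}\omega_i,\qquad \tau_r=-\ln(c_r+\lambda).$$
If an $r$th fan cut is made, then $\Omega_r<2k$ and $\Omega_r<T$. We claim that
$$\tau_r\le\ln Z+\frac{2\kappa\ln Z}{k}\,\Omega_r . \tag{5}$$

We prove (5) by induction on $r$. Let $a,b\in(0,1)$ be the coordinates of the query that receives the $r$th fan cut. If $a\ge1/Z$, then $c_r\ge1/Z$ and (5) holds. So assume that $a<1/Z$.

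Let $s$ be any constraint other than a fan cut of this round. It is nonnegative on $I_j$, by (A) or because it is a guard cut. Raising $a$ to 1 keeps the query in $I_j$. So if $\partial s/\partial a<0$, then $|\partial s/\partial a|/s\le1/(1-a)$ at the query. The constraints that decrease in $a$ have total weight at most $T+1\le2T$. The same two statements hold for $b$.

Balance in the coordinate $a$, together with (B), now gives
$$\frac k{a+\eta}\le\kappa\left(\frac{2T}{1-a}+\sum_{i<r}\frac{\omega_i}{c_ib-a}\right).$$
The left side is at least $Z/2=8\kappa T$, while $2\kappa T/(1-a)\le4\kappa T$. Hence
$$\frac k{2\kappa}\le\sum_{i<r}\omega_i\,\frac{c_r+\eta/b}{c_i-c_r}. \tag{6}$$
In particular, $r\ge2$.

The fan cuts of this round increase in $b$, and the first of them contributes $\omega_1c_1/(c_1b-a)\ge1/b$ to the corresponding $F^+$. Balance in the coordinate $b$ therefore gives $1/b\le2\kappa T/(1-b)$. So $b\ge1/Z$, and $\eta/b\le\lambda$. Moreover,
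$$\frac{c_i-c_r}{c_r+\lambda}=e^{\tau_r-\tau_i}-1\ge\tau_r-\tau_i>0 .$$
Substituting in (6), we obtain
$$\frac k{2\kappa}\le\sum_{i<r}\frac{\omega_i}{\tau_r-\tau_i}. \tag{7}$$

On the other hand, comparison with an integral gives
$$\sum_{i<r}\frac{\omega_i}{\Omega_r-\Omega_i}\le1+\ln\frac{\Omega_r}{\omega_{r-1}}\le\ln Z. \tag{8}$$
By (7) and (8), some $i<r$ satisfies
$$\tau_r-\tau_i\le\frac{2\kappa\ln Z}k\,(\Omega_r-\Omega_i).$$
Adding (5) for this $i$ proves (5) for $r$.

Since $\Omega_r<2k$, (5) gives $c_r+\lambda\ge Z^{-(4\kappa+1)}=2\lambda$. So every fan cut of the round has slope $c\ge\lambda$. On $I_{j+1}$ we then have $cb-a\ge\lambda\eta/2-\lambda\eta/2=0$. Thus all constraints are nonnegative on $I_{j+1}$, whether or not the round is completed. This gives (A) for the next round, and it gives the lemma if the adversary stops in this round.

It remains to check (B) after a completed round. In the next round, the role of $a$ is played by $a'=(b-\eta/2)/(1-\eta/2)$. In the interior of $I_{j+1}$, each fan cut $s=cb-a$ satisfies
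$$\frac{\partial s/\partial a'}{s}=\frac{c\,(1-\eta/2)}{cb-a}\ge\frac{1-\eta/2}{b}\ge\frac1{a'+\eta}.$$
These cuts have total weight at least $2k$, as required. □

### 3.3. Lower bound on the number of cuts

**THEOREM 9.** *Let $n\ge2$, $\kappa\ge1$ and $T\ge2$. There is an open box $K\subset(-1,1)^n$, all of whose sides have length at least*
$$(16\kappa T)^{-12\kappa\lceil(\log_2T)/n\rceil},$$
*with the following property. Consider any method that starts from the cube, keeps all cuts, gives each cut a permanent weight of at least 1 when it arrives, and queries only $\kappa$-balanced points. An adversary can answer its queries with central cuts that are positive on $K$ until the total weight of the cuts is at least $T$.*

**Proof:** Let $K$ be the interior of $I_{J+1}$, and use the adversary of subsection 3.2. If a query is not in the interior of $I_j$, one of its coordinates lies at or beyond an endpoint of the corresponding side. So a central guard cut involving only that coordinate is available.

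By Lemma 8, all cuts are nonnegative on $I_{J+1}$. They are nonconstant, so they are positive on $K$. The bound on the sides is (4). □

By Lemma 7, the theorem covers approximate centers with any fixed Newton decrement below 1. It also shows that polynomially growing weights do not help: if $\omega_t\le t^p$, then at least $T^{1/(p+1)}$ cuts are made.

**COROLLARY 10.** *Let $n\ge2$ and $0<\epsilon\le1/2$. Let $T^*(n,\epsilon)$ be the largest number of cuts in a run of the standard method that starts from the cube and leaves room $\epsilon$. Put $\ell=\ln(1/\epsilon)$ and $\mu=\min\{\ell,\sqrt{n\ell}\}$. Then*
$$T^*(n,\epsilon)\ge\max\{n,\ e^{\mu/100}\}\qquad\text{and}\qquad \ln T^*(n,\epsilon)=\Theta(\ln n+\mu).$$
*The implied constants are absolute. Both statements remain true if only central cuts are allowed.*

**Proof:** The central cuts $w_1,\dots,w_n$ leave the cube $(0,1)^n$, so $T^*\ge n$.

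Let $\Lambda=\mu/100$ and $T=e^\Lambda$. If $T<2$, then already $T^*\ge T$. Otherwise apply Theorem 9 with $\kappa=1$. Since $\ln(16T)\le5\Lambda$, every side of $K$ has length at least
$$\exp(-60\Lambda-87\Lambda^2/n). \tag{9}$$
Now $\ln2+60\Lambda+87\Lambda^2/n\le61\Lambda+87\Lambda^2/n\le\ell$. So $K$ contains a ball of radius $\epsilon$, and $T^*\ge T$.

For the upper bound, use the first bound of Theorem 5 when $n>\ell$, and the second when $n\le\ell$. □

## 4. Reduction to the 0 threshold case

A classifier with threshold 0 receives only homogeneous constraints, and its objective (1) involves no cube. The same adversary works after one coordinate is added. We placed its boxes in the negative orthant for this purpose.

**THEOREM 11.** *Let $n\ge3$ and $B\ge2$. Let $M^*(n,B)$ be the largest number of mistakes that the online analytic center algorithm makes on a sequence in $\mathbf R^n$ that satisfies the hypotheses of Corollary 6 with $R\|\vec u\|\le B$. Put $\mu=\min\{\ln B,\sqrt{n\ln B}\}$. Then*
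$$M^*(n,B)\ge e^{\mu/100}\qquad\text{and}\qquad\ln M^*(n,B)=\Theta(\mu).$$
*The lower bound holds with patterns of unit length.*

**Proof:** The upper bound follows from the first bound of Corollary 6 when $n>\ln B$, and from the second otherwise.

For the lower bound, let $\Lambda=\mu/100$ and $T=e^\Lambda$. Two orthogonal unit patterns force two mistakes with $R\|\vec u\|=\sqrt2$, so we may assume that $T\ge2$. We run the adversary of subsection 3.2 with $\kappa=1$, in dimension $m=\min\{n-1,J+1\}\ge2$.

An affine function $s(\vec v)=\theta+\vec g\cdot\vec v$ is presented as the pattern $(\theta,\vec g)$ with label $+1$. The pattern is scaled to unit length and padded with zeros. By (2), the padded coordinates of the weight vector remain zero, so we write $\vec w=(w_0,w_1,\dots,w_m)$. The first pattern represents $1+v_1$. It causes a mistake because the initial weight vector is zero.

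Let the current box be $\prod_j[p_j,q_j]$. There are two cases.

Suppose first that one of the inequalities $p_jw_0<w_j<q_jw_0$ fails. We then present the corresponding face, $v_j-p_j$ or $q_j-v_j$. This causes a mistake. The face is nonnegative on the box, which is all that Lemma 8 requires of a guard cut.

Otherwise $w_0>0$, and $\vec v=(w_1,\dots,w_m)/w_0$ lies in the interior of the box. All earlier constraints are positive at $\vec v$, and (2) gives
$$F_j^+-F_j^-=\sum_i\frac{\partial_js_i}{s_i(\vec v)}=w_0w_j=w_0^2v_j<0 .$$
So $\vec v$ is 1-balanced. We present the fan cut through $\vec v$, which causes a mistake.

In this way at least $T$ mistakes are made. By Lemma 8, every function presented is nonnegative on $I_{J+1}$.

It remains to bound the margin. Let $\vec v^{\,*}$ be the center of $I_{J+1}$ and let $q$ be its shortest side. Each function $s$ presented satisfies $s(\vec v^{\,*})\ge q\|\vec g\|_1/2$. It also vanishes somewhere in $[-1,0]^m$, so $|\theta|\le\|\vec g\|_1$ and $\|(\theta,\vec g)\|\le2\|\vec g\|_1$. Hence $\vec u=(4/q)(1,\vec v^{\,*})$ has inner product at least 1 with every pattern.

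Finally, $m+1\le2T$ and $\lceil J/m\rceil\le1+(\log_2T)/(n-1)$. Estimating $q$ as in (9), we get
$$\|\vec u\|\le\frac{4\sqrt{m+1}}q\le\exp\Big(63\Lambda+\frac{87\Lambda^2}{n-1}\Big)\le B.\qquad□$$

In fixed dimension, then, the analytic center makes $B^{o(1)}$ mistakes, although no power of $\log B$ bounds their number. The following simple example shows that the maximum margin rule can do much worse.

**PROPOSITION 12.** *For each $B\ge2$, the ideal online maximum margin algorithm of [10] makes more than $B/2$ mistakes on some separable sequence in $\mathbf R^3$ with $R\|\vec u\|\le B$.*

**Proof:** That algorithm uses the shortest $\vec w$ with $y_i(\vec w\cdot\vec x_i)\ge1$ for all earlier trials $i$. Let $m=\lfloor B/2\rfloor$. With label $+1$, present the two patterns $(1/m,0,\pm1)$, followed by $(-t/m,1,0)$ for $t=0,\dots,m-1$.

Just before $(-t/m,1,0)$ is presented, the shortest feasible vector is $(m,t,0)$. So each of these $m$ trials is a mistake, as is the first trial. We may take $\vec u=(m,m,0)$ and $R=\sqrt2$. □

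## 5. Discounting old cuts

Theorem 9 bounds the total weight of the cuts, so it says little when the weights grow geometrically. This limitation is real. With such weights, the number of cuts is polynomial although no cut is ever removed.

**THEOREM 13.** *Let $N=440n^3$ and $\omega_t=(1+1/N)^{t-1}$. Any run with these weights and exact centers that starts from the cube or the ball and leaves room $\epsilon\le1/2$ has $O(n^4\ln(en/\epsilon))$ cuts.*

**Proof:** We use the notation of subsection 2.2. We may assume that $T\ge N\ln(2N/\epsilon^2)$, which implies $T\ge2N$.

Put $\beta=1+1/N$ and $A_t=N\beta^t$, so that $\omega_t=A_t-A_{t-1}=A_{t-1}/N$. Let $S_t=A_t^{-1}\sum_{i\le t}\omega_if_i$, with $S_0=0$. Then
$$N(S_t-S_{t-1})=f_t-S_t\ge\frac1{A_t}\sum_{i\le t}\omega_i(f_t-f_i).$$
Apply Lemma 4 and sum over $t\le T$. Since $\sum_{t\ge1}1/A_t=1$,
$$NS_T\ge\sum_{i\le T}\alpha_i\big(\xi_i-\ln(en)\big)-nL,\qquad\text{where }\ \alpha_i=\sum_{t=i}^T\frac{\omega_i}{A_t}=1-\beta^{-(T-i+1)} .$$

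The sum $C$ of the $\alpha_i$ is at least $T-N\ge T/2$. Also,
$$D\le2n\big(T/N+\ln(2N/\epsilon^2)\big)\le4nT/N .$$
Hence $C/D\ge N/(8n)\ge e^4n^2$. Lemma 2 now gives $\sum_i\alpha_i(\xi_i-\ln(en))\ge C\ge T/2$. By (3), $S_T\le nL$, and so $T\le2(N+1)nL$. □

## 6. Related work

Analytic centers entered cutting plane methods through the work of Sonnevend [15], Goffin, Haurie and Vial [6], and Ye [18]. The closest earlier results are the upper bounds of Goffin, Luo and Ye [7], Nesterov [13], and Nesterov and Vial [14], all of which are polynomial in $1/\epsilon$. The potential and determinant arguments of Lemmas 1 and 2 come from that line of work. The new step in Theorem 5 is to average the potential over the current polytope, which yields a recurrence for its volume.

Polynomial bounds were known for methods that manage their constraints. Atkinson and Vaidya [1] used analytic centers with a rule for discarding cuts, and Vaidya [17] used the volumetric center. Later work reduced the arithmetic cost to quadratic per step [9, 19]. These methods use fewer cuts than the one in Theorem 13, whose purpose is to show that a fixed schedule of weights already escapes the lower bound. Maass and Turán [11] used cutting plane methods as online learners. Determinant arguments also underlie the second-order perceptron algorithm [4].

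It is well known that redundant constraints repel the analytic center [3]. Deza, Nematollahi and Terlaky [5] used exponentially many of them to bend the central path of a Klee–Minty cube. There the redundant constraints are part of the input. Our adversary cannot supply them directly, because each cut must exclude the current center. Lemma 8 shows that the method can be made to accumulate them anyway. Allamigeon, Benchimol, Gaubert and Joswig [2] proved that log-barrier path-following methods are not strongly polynomial. Those methods remain polynomial in the bit length, while the number of cuts in Corollary 10 is superpolynomial in $n$ and $\log(1/\epsilon)$.

## 7. Conclusion

We have determined, up to a constant factor in the exponent, the worst-case number of cuts of the analytic center cutting plane method and the worst-case number of mistakes of the corresponding classifier. The classifier satisfies the mistake bound of ROMMA, and in fixed dimension it has a much better worst case than the maximum margin rule. However, keeping all violated constraints at equal weight prevents a bound polynomial in the dimension and the number of bits of accuracy. Discounting them restores such a bound for the cutting plane method.

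Two questions remain. The constants in the exponents of our upper and lower bounds are far apart, and we do not know the correct one. We also do not know whether the standard method needs only polynomially many steps to minimize a Lipschitz convex function when every cut is given by a subgradient.

## References

1. Atkinson, D. S. and P. M. Vaidya: 1995, 'A cutting plane algorithm for convex programming that uses analytic centers'. *Mathematical Programming* **69**, 1–43.
2. Allamigeon, X., P. Benchimol, S. Gaubert, and M. Joswig: 2018, 'Log-barrier interior point methods are not strongly polynomial'. *SIAM Journal on Applied Algebra and Geometry* **2**, 140–178.
3. Caron, R. J., H. J. Greenberg, and A. G. Holder: 2002, 'Analytic centers and repelling inequalities'. *European Journal of Operational Research* **143**, 268–290.
4. Cesa-Bianchi, N., A. Conconi, and C. Gentile: 2005, 'A second-order perceptron algorithm'. *SIAM Journal on Computing* **34**, 640–668.
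5. Deza, A., E. Nematollahi, and T. Terlaky: 2008, 'How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds'. *Mathematical Programming* **113**, 1–14.
6. Goffin, J.-L., A. Haurie, and J.-P. Vial: 1992, 'Decomposition and nondifferentiable optimization with the projective algorithm'. *Management Science* **38**, 284–302.
7. Goffin, J.-L., Z.-Q. Luo, and Y. Ye: 1996, 'Complexity analysis of an interior cutting plane method for convex feasibility problems'. *SIAM Journal on Optimization* **6**, 638–652.
8. Goffin, J.-L. and J.-P. Vial: 2002, 'Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method'. *Optimization Methods and Software* **17**, 805–867.
9. Jiang, H., Y. T. Lee, Z. Song, and S. C. Wong: 2020, 'An improved cutting plane method for convex optimization, convex-concave games and its applications'. In: *Proceedings of the 52nd ACM Symposium on Theory of Computing*. arXiv:2004.04250.
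10. Li, Y. and P. M. Long: 2002, 'The relaxed online maximum margin algorithm'. *Machine Learning* **46**, 361–387.
11. Maass, W. and G. Turán: 1994, 'How fast can a threshold gate learn?'. In: *Computational Learning Theory and Natural Learning Systems*, Vol. 1. MIT Press.
12. Mitchell, J. E.: 2003, 'Polynomial interior point cutting plane methods'. *Optimization Methods and Software* **18**, 507–534.
13. Nesterov, Y.: 1995, 'Complexity estimates of some cutting plane methods based on the analytic barrier'. *Mathematical Programming* **69**, 149–176.
14. Nesterov, Y. and J.-P. Vial: 1999, 'Homogeneous analytic center cutting plane methods for convex problems and variational inequalities'. *SIAM Journal on Optimization* **9**, 707–728.
15. Sonnevend, G.: 1988, 'New algorithms in convex programming based on a notion of "centre" (for systems of analytic inequalities) and on rational extrapolation'. In: *Trends in Mathematical Optimization*. Birkhäuser.
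16. Trafalis, T. B. and A. M. Malyscheff: 2002, 'An analytic center machine'. *Machine Learning* **46**, 203–223.
17. Vaidya, P. M.: 1996, 'A new algorithm for minimizing convex functions over convex sets'. *Mathematical Programming* **73**, 291–341.
18. Ye, Y.: 1992, 'A potential reduction algorithm allowing column generation'. *SIAM Journal on Optimization* **2**, 7–20.
19. 'Optimal oracle complexity across all dimensions with quadratic work per iteration': 2026. Preprint, arXiv:2612.37288.
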